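# Tight Communication Bounds for Distributed Differentially Private Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *selection* problem, $n$ users each hold a vector in $\{0,1\}^d$, and we must name a coordinate whose sum is within $E$ of the largest. Damgård, Keller, Nelson, Orlandi and Pagh solve it under differential privacy with a few servers holding secret shares, and they trade accuracy for communication by truncating the shares. We ask whether this trade-off is the best possible.

We determine the optimal trade-off, including its leading constant, when privacy is unconditional, input-independent preprocessing is free, and all but one of the servers that receive data may be corrupted. Up to an additive doubly logarithmic term, the number of bits per coordinate that each server has to send is
$$\log_2\frac{\min\{n,\sqrt d/\varepsilon\}}{E}\ \text{ for approximate privacy},\qquad \log_2\frac{\min\{n,d/\varepsilon\}}{E}\ \text{ for pure privacy},$$
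with negative values read as zero. Thus (i) truncation is optimal up to a constant factor when there are few users, (ii) it can be beaten when there are many, and (iii) pure privacy can cost twice as much as approximate privacy. The lower bound allows arbitrary encodings, any number of rounds, and any differentially private leakage.

## 1 Introduction

Differentially private selection has error $O(\log(d)/\varepsilon)$ when a trusted curator holds the data [MT07]. In Steinke's *multi-central model* [Ste20] the curator is replaced by several servers, one of which is honest. The same accuracy remains available, but the servers must now compute an argmax of values that none of them knows.

Damgård et al. [DKN+23] identify this argmax as the bottleneck. Their users secret-share data among $t+1$ *computing servers*, up to $t$ of which may be corrupted. Another $t$ servers help with input-independent preprocessing. Each computing server discards the low-order bits of its shares before the secure comparisons begin. For a fixed number of servers, this gives error $E$ with $O(\log(2n/E))$ bits of online communication per coordinate.

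It is natural to ask whether the remaining bits are needed, and there are two reasons to doubt it. If the conversation among the servers need not be private, they can find the exact argmax with $O(\log\log n)$ bits per coordinate (Lemma 3). Moreover, differential privacy lets that conversation reveal much more than secure computation does. This paper answers the question:

- We give a protocol that discards high-order bits as well as low-order ones, at the price of differentially private leakage (Sections 2 and 3).
- Our main result is that every protocol must pay for essentially all the bits in between (Section 4). To our knowledge, no lower bound superlinear in $d$ was known for this problem.
- The bounds have the same leading constant, and they separate pure from approximate privacy.

**Problem formulation.** User $u\in[n]$ holds $x^{(u)}\in\{0,1\}^d$, and $x=\sum_u x^{(u)}$. The *error* of an index $o$ is $\max_j x_j-x_o$. A protocol with $h$ servers has three phases.

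1. Server $i$ receives $R_i$, where $(R_1,\dots,R_h)$ is drawn from a fixed joint distribution, independently of the users' vectors and coins. This *preprocessing* includes the servers' own coins.
2. Each user sends one message to each server, computed from its vector and its own independent coins.
3. The servers exchange bits on a fixed schedule, and they all output the same index $o$.

The preprocessing and the users' messages are strings of any length. A bit in the third phase may be addressed to any set of servers and is counted once. The *cost* is the largest number of bits sent by a server. Accuracy guarantees must hold for every input.

**Differential privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private [DMNS06, DR14] if $\Pr[\mathcal M(X)\in Y]\le e^\varepsilon\Pr[\mathcal M(X')\in Y]+\delta$ for every event $Y$ whenever $X$ and $X'$ differ in one user's vector. As in [Ste20], users may collude with servers. As in [DKN+23], the adversary is semi-honest and computationally unbounded.

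**Definition 1.1.** A protocol is *$(\varepsilon,\delta)$-private against $t$ servers* if, for every set of at most $t$ servers and every set of users, their joint view is an $(\varepsilon,\delta)$-differentially private function of the other users' vectors.

The protocol of [DKN+23] has this form with $h=t+1$, since everything its supporting servers send is preprocessing.

We write $\log$ for $\log_2$. Let $D=\sqrt d$ if $\delta>0$ and $D=d$ if $\delta=0$, and put
$$W=\min\{n,D/\varepsilon\},\qquad \rho=\max\{0,\log(W/E)\}.$$
Let $\Lambda=\log\log(nd/\delta)$ if $\delta>0$, and $\Lambda=\log\log(nd)$ if $\delta=0$.

**Theorem 1.2.** *Fix $h\ge2$. Let $d\ge5$, $0<\varepsilon\le1$, $0\le\delta\le1/n$ and $16\ln(2d)/\varepsilon\le E\le n$. Among protocols that are $(\varepsilon,\delta)$-private against $h-1$ servers and have error at most $E$ with probability at least $1-1/d$, the least cost is*
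$$d\,\bigl(\rho\pm O(\Lambda)\bigr).$$

For example, take constant $\varepsilon$, central-model error $E=16\ln(2d)/\varepsilon$, and $n=d^a$ users for a constant $a>0$. The optimal cost is asymptotic to $\min\{a,\frac12\}\,d\log d$ when $\delta=1/n^2$, and to $\min\{a,1\}\,d\log d$ when $\delta=0$. The protocol of [DKN+23] is therefore within a constant factor of optimal for every such $a$. It is not optimal when $n$ is superpolynomial in $d$.

**Technical overview.** For the upper bound, the servers add enough noise to make the whole sum vector safe to publish. They cheaply locate its large entries and publish only a window of their bits. The preprocessing knows the noise, so a secret-shared table can remove it again and run an accurate noisy argmax.

For the lower bound, a group of corrupted users writes a random threshold into every coordinate, and the honest users keep their counts below these thresholds. Accuracy forces a server's view to change when one honest count crosses its threshold. Privacy forces the view to stay almost unchanged, in a typical coordinate, while the count moves below the threshold. The latter does not follow from group privacy alone, since far more than $1/\varepsilon$ users change. It holds because one privacy budget is spread over $d$ coordinates. A likelihood ratio therefore locates the thresholds. This ratio can be computed from the transcript together with data that say little about the thresholds, so the transcript must be long.

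## 2 Algorithm in the central model

Algorithm 1 describes what our protocol computes and what it leaks. Its last step uses one-sided geometric noise, as in [DKN+23]. Ties are always broken towards the smaller index.

> **Algorithm 1: Blur-then-select**
>
> 1. Sample $\zeta_1,\dots,\zeta_d$ independently and round them to the nearest integer. If $\delta=0$, use the Laplace distribution of scale $2d/\varepsilon$. Otherwise use the centered Gaussian of standard deviation $3\sqrt{d\ln(2/\delta)}/\varepsilon$.
> 2. Release $v=x+\zeta$.
> 3. Choose offsets $\kappa\in(\mathbb Z\cup\{-\infty\})^d$ by any rule that depends only on $v$ and independent public coins.
> 4. Sample independent $\eta_j$ with $\Pr[\eta_j\ge y]=e^{-\varepsilon y/4}$ for $y=0,1,\dots$
> 5. Release $o=\arg\max_j(x_j+\kappa_j+\eta_j)$.

**Lemma 1.** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private.*

*Proof.* The sum has $\ell_1$-sensitivity $d$ and $\ell_2$-sensitivity $\sqrt d$. So $v$ is $(\varepsilon/2,\delta)$-differentially private, being a rounded output of the Laplace or Gaussian mechanism [DR14, Theorems 3.6 and A.1].

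Fix $\kappa$ and all entries of $\eta$ except $\eta_j$. Then $o=j$ exactly when $\eta_j\ge\theta$, where $\theta$ is either infinite regardless of $x$, or an integer that changes by at most $2$ when one user changes. Since $\Pr[\eta_j\ge\theta]\le e^{\varepsilon/2}\Pr[\eta_j\ge\theta+2]$, Line 5 is $\varepsilon/2$-differentially private for every $\kappa$. Adaptive composition finishes the proof. ∎

Call $\kappa$ *good* if it is finite at some maximizer of $x$ and its finite entries lie in an interval of length $E/2$.

**Lemma 2.** *If $E\ge16\ln(2d)/\varepsilon$ and $\kappa$ is good, the error exceeds $E$ with probability at most $1/(4d)$.*

*Proof.* The error is at most $E/2+\max_j\eta_j$, and $\Pr[\max_j\eta_j>E/2]\le de^{-\varepsilon E/8}\le1/(4d)$. ∎

## 3 Distributed computation of differentially private selection

In this section the parameters are as in Theorem 1.2, and constants may depend on $h$.

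### 3.1 Operations on secret shares

We write $[y]_N$ for shares $s_1,\dots,s_h\in\{0,\dots,N-1\}$ that are uniform subject to $\sum_i s_i\equiv y\pmod N$. Let $\gamma\le K\le N$ be powers of two. We use two operations, neither of which tries to hide its operand.

**Coarse opening.** Server $i$ announces $\lfloor(s_i\bmod K)/\gamma\rfloor$, which takes $\log(K/\gamma)$ bits. Multiplying the sum of the announcements by $\gamma$ gives
$$y-e \pmod K,\qquad\text{where } e=\sum_i(s_i\bmod\gamma)\in[0,h(\gamma-1)].$$
We take $\gamma$ to be the largest power of two not exceeding $\max\{1,E/(2h)\}$. Then $e\le E/2$ and $\gamma\ge E/(4h)$.

**Sign tests.** A sign test asks whether an integer affine combination of shared values, reduced modulo $N$ to $[-N/2,N/2)$, is nonnegative. The next lemma combines known techniques [Nis93, FRPU94, Vio15, HR24] and is proved in Appendix A.1.

**Lemma 3.** *With public coins, $q$ adaptively chosen sign tests can be answered at cost $O(q\log\log N+\log(1/\lambda))$, so that all answers are correct with probability at least $1-\lambda$.*

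### 3.2 A protocol that opens a window of bits

Suppose first that $n>D/\varepsilon$. By the Laplace and Gaussian tail bounds, there is an integer $G$ with
$$\Pr[\|\zeta\|_\infty>G]\le\frac1{4d}\qquad\text{and}\qquad \log G\le\log(D/\varepsilon)+O(\Lambda).$$
Let $K$ be the least power of two above $2G+h\gamma$, and let $N$ be the least power of two above $\max\{K,2(n+4G)\}$. Let $\Sigma$ consist of $-\infty$ and the multiples of $\gamma$ in $(-K,0]$. The table below is a one-time truth table in the sense of [IKM+13].

> **Algorithm 2: Distributed blur-then-select**
>
> 1. The preprocessing samples $\zeta,\eta$ as in Algorithm 1. It deals $[\zeta]_N$ and public coins. For every $z\in\Sigma^d$ it also deals an independent sharing $[o(z)]_d$, where $o(z)=\arg\max_j(z_j-\zeta_j+\eta_j)$.
> 2. User $u$ sends $[x^{(u)}]_N$. The servers add shares to get $[v]_N$, where $v=x+\zeta$.
> 3. With at most $2d$ sign tests, using Lemma 3 with $\lambda=1/(4d)$, they find $j^*=\arg\max_j v_j$ and $S=\{j:v_j\ge v_{j^*}-2G\}$.
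> 4. They coarsely open $v_j-v_{j^*}$ for every $j$. For $j\in S$, let $z_j$ be the result reduced to $(-K,0]$. For $j\notin S$, let $z_j=-\infty$.
> 5. They open and output $o(z)$.

Whether or not Line 3 succeeds, the output is that of Algorithm 1 with offsets $\kappa_j=z_j-v_j$.

**Correctness.** Suppose that $\|\zeta\|_\infty\le G$ and that all sign tests are answered correctly. Every tested value has magnitude at most $n+4G<N/2$, so $j^*$ and $S$ are as described. A maximizer $j$ of $x$ lies in $S$, because $v_j\ge x_{j^*}-G\ge v_{j^*}-2G$.

For $j\in S$, let $e_j$ be the error of the coarse opening. The integer $v_j-v_{j^*}-e_j$ lies in $(-K,0]$, so it equals $z_j$. Hence $\kappa_j=-v_{j^*}-e_j$ on $S$, and $\kappa$ is good. By Lemma 2 the total failure probability is at most $3/(4d)$.

**Security.** Fix at most $h-1$ servers and any set of users. We simulate their view from the releases of Algorithm 1 and the corrupted users' vectors.

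The corrupted users' messages and the public coins are sampled as in the protocol. All other shares dealt to the corrupted servers are uniform and independent of $x$, $\zeta$ and $\eta$. These data determine the corrupted servers' shares of $v$. The honest servers' shares of $v$ are uniform subject to the correct total, because their shares of $\zeta$ are. We can thus sample all shares of $v$ from $v$, and then run Lines 3 and 4. This procedure is a valid rule for choosing $\kappa$ in Algorithm 1.

Finally, the honest shares opened in Line 5 are uniform subject to reconstructing $o$. The simulation is exact, so Lemma 1 gives privacy.

**Communication.** Line 3 costs $O(d\Lambda)$, where we use $1/\varepsilon\le n$ to bound $N$. Line 4 costs $d\log(K/\gamma)\le d(\rho+O(\Lambda))$, and Line 5 costs $\lceil\log d\rceil$.

**The case of few users.** If $n\le D/\varepsilon$, let $N=K$ be the least power of two above $n+h\gamma$, and take $\zeta$ uniform modulo $K$. Then $v=(x+\zeta)\bmod K$ is independent of $x$, so Lemma 1 still holds. Skip Line 3, and let $z_j$ be the coarse opening of $v_j$. In the table, reduce $z_j-\zeta_j$ modulo $K$ to $(n-K,n]$ before adding $\eta_j$.

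The reduced value is exactly $x_j-e_j$. The offsets are now $\kappa_j=-e_j$, which are good and depend only on the shares of $v$. The arguments above apply, and the cost is $d(\log(n/E)+O(1))$.

**Corollary 3.1.** *The cost $d(\rho+O(\Lambda))$ in Theorem 1.2 is attained.*

### 3.3 Details on the preprocessing

The table has exponential size, but it can be made polynomial at a small price. Replace the $d|\Sigma|$ possible scores by their ranks, breaking ties as before, and append the coordinate to each rank. This gives keys of $O(\log(d|\Sigma|))$ bits.

For an integer constant $a\ge1$, split the coordinates into blocks of size $a\lceil\log(d|\Sigma|)/\log|\Sigma|\rceil$. Give each block a table holding bitwise shares of its largest key. The servers then find the coordinate of the overall largest key with a Boolean circuit and multiplication triples [Bea91], which reveals nothing else.

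The tables have total size $(d|\Sigma|)^{O(a)}$. This is polynomial in $d$ and, when $\delta>0$, in $\log(1/\delta)$. The cost becomes $d\bigl((1+O(1/a))\rho+O(\Lambda)\bigr)$.

We treat the preprocessing as ideal. With the $2t+1$ servers of [DKN+23], it can be sampled offline to any statistical accuracy by generic honest-majority computation [BGW88].

## 4 Lower bound

We write $H_2$ for binary entropy and $\mathrm{TV}$ for total variation distance. Constants in this section are absolute.

**Theorem 4.1.** *Let $0<\varepsilon\le1$, $0\le\delta\le1/n$, $E\ge1/\varepsilon$ and $\beta\le1/5$. Suppose a protocol is $(\varepsilon,\delta)$-private against $t$ servers and has error at most $E$ with probability at least $1-\beta$. For every partition of the servers into sets $A$ and $B$, each of size at most $t$, the number $C$ of bits sent from $A$ to $B$ satisfies*
$$C\ge d\,\Bigl(\bigl(1-H_2(2\beta)\bigr)\rho-O(\log(\rho+2))\Bigr).$$

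Since $\rho\le\log d$, taking $A$ to be a single server and $\beta=1/d$ gives the lower bound in Theorem 1.2.

### 4.1 The hard instances

Let $g=\lfloor E\rfloor+1$, and let $r$ be the largest integer such that
$$w:=2g\,2^r\le W/r^4 .$$
We may assume that $\rho$ exceeds a large constant. Then $60\le r\le\rho$ and $r\ge\rho-O(\log\rho)$. Also
$$w\le n/4,\qquad \varepsilon w\le D/r^4,\qquad \delta w\le1/r^4,\qquad d\ge r.\tag{1}$$

Call the first $w$ users *left* users and the other $m=n-w$ *right* users. Draw independent uniform *levels* $\ell_1,\dots,\ell_d\in\{0,\dots,2^r-1\}$. In coordinate $j$, the first $w-2g\ell_j$ left users hold a one and the other left users hold a zero. Let $\ell_j^{(i)}$ be $\ell_j$ with all but the top $i$ of its $r$ bits set to zero. In particular $\ell_j^{(0)}=0$.

The right users' data are described by a *filling*, which consists of:

- an integer $m_0$ and distributions $\mu_0,\dots,\mu_w$ on $\{0,1\}^m$, where vectors drawn from $\mu_c$ have exactly $m_0+c$ ones;
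- a Markov chain $\ell_j\to b_j\to c_j$ with $0\le c_j\le2g\ell_j+g$.

Independently for each $j$, we run the chain and draw the right users' $j$th column from $\mu_{c_j}$. Every coordinate then has
$$x_j=w+m_0+c_j-2g\ell_j\le w+m_0+g.$$
Since $g>E$, this has the following consequence.

> (∗) If column $j$ is instead drawn from $\mu_c$ with $c\ge2g(\ell_j+1)$, then $j$ is the only index with error at most $E$.

Let $L_A,L_B$ be the left users' messages to the two sets of servers, and let $M_A,M_B$ be those of the right users. Let $R_A,R_B$ be the preprocessing, and let $\Pi$ be the sequence of bits that cross the partition in either direction. Put
$$Z=(L_B,M_A,R_A),\qquad V=(L_A,Z,\Pi).$$
The coalition of $A$ and the left users sees $V$. So for fixed $\ell$, the variable $V$ is differentially private in the right users' data. It also determines the output $o$.

Fix $j$, $\ell$ and $b_{<j}$. Let $P$ be the conditional distribution of $V$, and let $Q_c$ be its conditional distribution when column $j$ is instead drawn from $\mu_c$. Expectations involving $P$ and $Q_c$ are over uniform $j\in[d]$ and over $(\ell,b)$.

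**Lemma 4.** *There is a filling such that $I(\ell_j;b_j)\le3$ and, for each $i\in\{0,\dots,r\}$,*
$$\mathbb E\,\mathrm{TV}\bigl(P,\,Q_{2g\ell_j^{(i)}}\bigr)\le1/r.$$

We prove this in Sections 4.3 and 4.4, after deriving the theorem from it.

### 4.2 Reading the levels from the transcript

**Lemma 5.** *For the filling of Lemma 4, $H(\ell\mid b,Z,\Pi)\le dr\,H_2(2\beta+6/r)$.*

*Proof.* Let $\chi_A$ indicate that every bit sent by $A$ in $\Pi$ is the one prescribed by $(L_A,M_A,R_A)$ and the earlier bits. Define $\chi_B$ likewise from $(L_B,M_B,R_B)$. For any value of $V$,
$$Q_c(V)=\Pr[L_A,L_B\mid\ell]\,\chi_A\cdot F_c,\qquad F_c=\sum_{M_B,R_B}\Pr[R_A,R_B]\,\Pr\nolimits_c[M_A,M_B]\,\chi_B,$$
where $\Pr_c$ refers to the experiment defining $Q_c$. In that experiment, the distribution of the right users' data is determined by $b_{<j}$, $c$ and $\ell_{>j}$. Hence $F_c$ can be computed from $(Z,\Pi,b_{<j},\ell_{>j})$, without knowing $\ell_j$ or $L_A$. The factor in front of $F_c$ does not depend on $c$.

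We predict the $i$th most significant bit of $\ell_j$ from these data and $\ell_j^{(i-1)}$. Set
$$c=2g\bigl(\ell_j^{(i-1)}+2^{r-i}\bigr),$$
and predict $1$ exactly when $F_c\ge F_0/2$. On the support of $Q_0$, this condition is equivalent to $Q_c(V)\ge Q_0(V)/2$. We first bound the probability of a mistake when $V$ is drawn from $Q_0$.

If the bit is $1$, then $c=2g\ell_j^{(i)}$, and the probability is
$$Q_0[Q_c<Q_0/2]\le2\,\mathrm{TV}(Q_0,Q_c).$$
If the bit is $0$, then $c\ge2g(\ell_j+1)$. By (∗), the probability is
$$Q_0[Q_c\ge Q_0/2]\le Q_0[o=j]+2Q_c[o\ne j]\le Q_0[o=j]+2\beta.$$
In either case, the probability of a mistake under the true distribution $P$ is at most
$$2\beta+P[o=j]+3\,\mathrm{TV}(P,Q_0)+2\,\mathrm{TV}\bigl(P,Q_{2g\ell_j^{(i)}}\bigr).$$
We have $\mathbb E\,P[o=j]=1/d\le1/r$. By Lemma 4, the average probability of a mistake is therefore at most $2\beta+6/r\le1/2$.

Expand $H(\ell\mid b,Z,\Pi)$ by the chain rule, taking $j$ from $d$ down to $1$ and the bits of each $\ell_j$ from the top. Each bit is then conditioned on everything its predictor uses. Fano's inequality and the concavity of $H_2$ give the claim. ∎

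**Lemma 6.** $I(\ell;Z,\Pi\mid b)\le C+4d$.

*Proof.* Write $U=(M_A,M_B,R_A,R_B)$. Given $b$, the variable $U$ is independent of $(\ell,L_B)$. Given $(L_B,U)$, the transcript is determined by the $C$ bits that $A$ sends. Therefore
$$I(\ell;Z,\Pi\mid b)\le I(\ell;L_B,U,\Pi\mid b)\le I(\ell;L_B\mid b)+C.$$

Let $\nu_{u,y}$ be the distribution of what user $u$ sends to $B$ on input $y$. By privacy against $B$, the pointwise minimum of $\nu_{u,y}$ and $e^\varepsilon\nu_{u,0}$ has mass at least $1-\delta$. The product of these minima over the left users has mass at least $1-\delta w\ge1/2$. It is bounded both by the distribution of $L_B$ given $\ell$ and by $e^{\varepsilon w}\nu$, where $\nu=\prod_u\nu_{u,0}$.

It follows that the channel from $\ell$ to $L_B$ is a mixture, with fixed weights $1-\delta w$ and $\delta w$, of a channel bounded pointwise by $2e^{\varepsilon w}\nu$ and some other channel. The first carries at most $1+\varepsilon w\log e$ bits, and the second at most $H(\ell)=dr$ bits. Mutual information is convex in the channel, so by (1),
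$$I(\ell;L_B\mid b)\le1+\varepsilon w\log e+\delta w\,dr\le4d.\qquad∎$$

*Proof of Theorem 4.1.* Lemma 4 gives $H(\ell\mid b)\ge d(r-3)$. With Lemmas 5 and 6,
$$C\ge d\,\bigl(r-7-rH_2(2\beta+6/r)\bigr).$$
Now use $H_2(2\beta+6/r)\le H_2(2\beta)+H_2(6/r)$, together with $rH_2(6/r)=O(\log r)$ and $r\ge\rho-O(\log\rho)$. ∎

### 4.3 The filling for pure privacy

*Proof of Lemma 4 for $\delta=0$.* Let $m_0=0$, and let $\mu_c$ put ones in exactly the first $c$ positions. Independently of $\ell_j$, draw an index $i_j$ that takes each value in $[r]$ with probability $1/r^2$ and is otherwise $0$. Set $b_j=c_j=2g\ell_j^{(i_j)}$. Then
$$I(\ell_j;b_j)\le I(\ell_j;b_j,i_j)=\mathbb E\,i_j\le1.$$

For fixed $\ell$, any two of the resulting datasets differ in at most $w$ right users. Group privacy bounds the likelihood ratios of $V$ by $e^{\varepsilon w}$, so $I(b;V\mid\ell)\le\varepsilon w$ in nats. By the chain rule, still in nats,
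$$\mathbb E\,\mathrm{KL}(Q_{b_j}\,\|\,P)=\frac1d\sum_jI(b_j;V\mid\ell,b_{<j})\le\frac{\varepsilon w}{d}\le\frac1{r^4}.$$
Each value of $i_j$ has probability at least $1/r^2$, independently of $(\ell,b_{<j})$. Hence $\mathbb E\,\mathrm{KL}(Q_{2g\ell_j^{(i)}}\|P)\le1/r^2$ for every $i$. Pinsker's and Jensen's inequalities complete the proof. ∎

### 4.4 The filling for approximate privacy

For $\delta>0$, group privacy over $w$ users may say nothing, so we use a fingerprinting argument [BUV14, DSS+15]. The usual distribution has independent rows, and its column sums fluctuate by about $\sqrt n$, which may be far more than $E$. We need a version in which each column sum varies by only one. Its proof is in Appendix A.2.

**Lemma 7.** *Let $\varepsilon\le1$, and let $V$ be the output of an $(\varepsilon,\delta)$-differentially private mechanism on a matrix $X\in\{0,1\}^{m\times d}$ whose rows are users. Fix integers $s_1,\dots,s_d\in[m/4,3m/4]$. Independently for each $j$, draw a fair bit $\xi_j$ and let column $j$ be uniform among vectors with $s_j+\xi_j$ ones. Then*
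$$\sum_{j=1}^d\mathrm{TV}\bigl((V\mid\xi_j=0),\,(V\mid\xi_j=1)\bigr)\le8(\varepsilon\sqrt d+\delta d).$$

*Proof of Lemma 4 for $\delta>0$.* Let $m_0=\lceil m/4\rceil$, and let $\mu_c$ be uniform on vectors with $m_0+c$ ones. Draw $b_j$ uniformly from $\{0,\dots,2g\ell_j+g-1\}$, and set $c_j=b_j+\xi_j$ for a fair bit $\xi_j$. Since $k!\ge(k/e)^k$,
$$I(\ell_j;b_j)\le\log w-\mathbb E\log\bigl(g(\ell_j+1)\bigr)\le1+\log e<3.$$

For fixed $(\ell,b)$, apply Lemma 7 with $s_j=m_0+b_j$. These values are in range because $w\le m/3$. Averaging out $b_{>j}$ can only decrease total variation distance, so
$$\mathbb E\,\mathrm{TV}(Q_{b_j},Q_{b_j+1})\le8(\varepsilon/\sqrt d+\delta).$$
Given $(\ell,b_{<j})$, the variable $b_j$ is uniform on at most $w$ values. By (1),
$$\mathbb E\sum_{c=0}^{2g\ell_j+g-1}\mathrm{TV}(Q_c,Q_{c+1})\le8w(\varepsilon/\sqrt d+\delta)\le\frac{16}{r^4}\le\frac1r.$$
The sum bounds the distance between any two of $Q_0,\dots,Q_{2g\ell_j+g}$. This family contains $Q_{2g\ell_j^{(i)}}$, and $P$ is a mixture of its members. ∎

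## 5 Related work

Steinke [Ste20] proposed solving selection by a secure noisy argmax. Champion, shelat and Ullman [CsU19] implemented report-noisy-max in secure computation, with a focus on sampling the noise. The truncation trade-off studied here is that of [DKN+23], and local truncation of shares appears earlier in [MZ17]. Accepting differentially private leakage to speed up secure computation is an established idea [MG18, GRR19].

Known lower bounds for distributed selection mostly concern the number of users, for instance in the shuffle model [CU21] and with non-interactive servers [CY23]. Asi et al. [AFN+26] prove such a bound for adaptive noisy aggregation. They also solve selection with nearly linearly many private threshold queries. Theorem 4.1 counts bits rather than queries, and it applies to any implementation of their approach in our model.

The closest results to Theorem 4.1 are lower bounds for secure computation with preprocessing [IKM+13, DLN19, HPY26]. The idea that privacy and correctness together force a transcript to describe a party's input comes from this line of work. Those proofs need a view to be statistically close across different inputs of the other party. Differential privacy gives no such guarantee for the inputs we compare. Algorithm 2 shows that the cost can in fact be far below the length of the shared sums. Lemma 4 is our replacement for statistical closeness.

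The information bound for pure privacy in Section 4.3 follows McGregor et al. [MMP+10]. Conditioning on one party's earlier coordinates and the other's later ones follows [BBCR10], and recovering a number bit by bit is the standard argument for one-way greater-than [MNSW98]. Fingerprinting has previously been used for space lower bounds on private algorithms [DSWZ23, ELM26].

Our lower bound uses an unbounded adversary, colluding users, and a partition of the data-receiving servers into two corruptible sets. It does not cover computational privacy, or protocols in which all $2t+1$ servers receive messages from the users.

## A Supplementary material

### A.1 Sign tests

*Proof of Lemma 3.* A *zero test* asks whether $h$ integers, one held by each server, sum to zero. We reduce sign tests to zero tests, and then answer these at constant amortized cost.

**From signs to zero tests.** The sign of a shared value is determined by comparing the integer sum of its shares with $2h$ multiples of $N/2$. So it suffices to decide whether $\sum_i a_i\ge0$, where server $i$ holds an integer $a_i$ with $|a_i|\le hN$.

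For $0\le k\le k_0=\lceil\log(hN)\rceil$, put $f_k=\sum_i\lfloor a_i/2^k\rfloor$. Then $2f_k\le f_{k-1}\le2f_k+h$. Call $k$ *open* if $-h<f_k<0$, which can be checked with $h-1$ zero tests. If $f_k\ge0$ then $f_{k-1}\ge0$, and if $f_k\le-h$ then $f_{k-1}\le-h$. Hence the indices that are not open form an initial segment, and at each of them $f_k\ge0$ if and only if $f_0\ge0$.

If the segment is empty, then $f_0<0$. Otherwise binary search finds its last index $k$. Either $k=k_0$ or $k+1$ is open, so $|f_k|\le2h$, and $4h+1$ more zero tests determine $f_k$. All $q$ sign tests thus form a decision tree of zero tests of depth $T=O(q\log\log N)$. Extend it below its leaves by trivial tests.

**Checking many zero tests at once.** Fix a prime $p>32$ that exceeds the magnitude of every sum in the tree. Given a list of zero tests, draw a public uniform coefficient modulo $p$ for each. Server $i$ computes the corresponding combination $y_i\in\{0,\dots,p-1\}$ of its integers and announces $\lfloor64h\,y_i/p\rfloor$. The check accepts if the announcements sum to one of $0,-1,\dots,-(h-1)$ modulo $64h$.

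If every sum in the list is zero, the check always accepts. Otherwise $\sum_i y_i$ is uniform modulo $p$. Acceptance requires $64h\sum_i y_i/p$ to be within $h$ of a multiple of $64h$, which has probability at most $1/32+1/p\le1/16$.

**Walking the tree.** The servers maintain a path from the root. In each round they first check, as one list, all tests on the path that were answered "yes". If this check rejects, they delete the last edge. Otherwise they check the next test and append its answer. A round costs $O(1)$ bits and can be padded to a fixed length.

Let $\Phi$ be the length of the longest correct prefix of the path, minus the number of edges after that prefix. A "no" is never wrong, so an incorrect path contains a false "yes". Whatever the history, a round therefore increases $\Phi$ by one with probability at least $15/16$, and otherwise decreases it by one.

Run $s=\lceil\max\{2T,15\ln(1/\lambda)\}\rceil$ rounds. By Hoeffding's inequality, $\Phi\ge s/2\ge T$ except with probability $e^{-2s(3/16)^2}\le\lambda$. In that event the first $T$ answers are correct. ∎

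### A.2 Fingerprinting with nearly fixed column sums

*Proof of Lemma 7.* Let $\tau_j$ be the $j$th distance in the statement. Choose functions $\phi_j$ with values in $\{-1,1\}$ such that
$$2\tau_j=\mathbb E[\phi_j(V)\mid\xi_j=1]-\mathbb E[\phi_j(V)\mid\xi_j=0]=\mathbb E\bigl[2(2\xi_j-1)\,\phi_j(V)\bigr].$$
Note that $\xi_j$ is determined by column $j$. Define
$$Y_{uj}=\begin{cases}\dfrac{2m}{s_j+1}&\text{if }X_{uj}=\xi_j=1,\\[6pt]-\dfrac{2m}{m-s_j}&\text{if }X_{uj}=\xi_j=0,\\[6pt]0&\text{otherwise.}\end{cases}$$
Then $|Y_{uj}|\le8$ and $\frac1m\sum_uY_{uj}=2(2\xi_j-1)$. Writing $T_u(\cdot)=\sum_j\phi_j(\cdot)Y_{uj}$, we get
$$2\sum_j\tau_j=\frac1m\sum_u\mathbb E\,T_u(V).\tag{2}$$

Fix $u$ and condition on all other rows. The variables $Y_{u1},\dots,Y_{ud}$ are independent, because the columns are. Each has mean zero. Indeed, if the other entries of column $j$ do not sum to $s_j$, then $X_{uj}\ne\xi_j$ and $Y_{uj}=0$. If they do, then $X_{uj}=\xi_j$, and the odds of one against zero are
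$$\binom m{s_j}\Big/\binom m{s_j+1}=\frac{s_j+1}{m-s_j},$$
so the two nonzero values of $Y_{uj}$ cancel in expectation.

Let $V'$ be the output of a fresh run with row $u$ replaced by zeros. Under our conditioning it is independent of row $u$. Therefore $\mathbb E\,T_u(V')=0$ and $\mathbb E\,|T_u(V')|\le(\mathbb E\,T_u(V')^2)^{1/2}\le8\sqrt d$.

For each fixed $X$, apply differential privacy to the positive and negative parts of $T_u$, both of which are bounded by $8d$. Averaging over row $u$ gives
$$\mathbb E\,T_u(V)\le\mathbb E\,T_u(V')+(e^\varepsilon-1)\,\mathbb E\,|T_u(V')|+16\delta d\le16(\varepsilon\sqrt d+\delta d),$$
since $e^\varepsilon-1\le2\varepsilon$. Substituting into (2) proves the lemma. ∎
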